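# Minimax Regret of Differentially Private Online Distributed Optimization with Unbounded Gradient Noise over Time-Varying Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

This paper studies online convex optimization by $N$ nodes that broadcast over time-varying unbalanced digraphs. The whole history of messages and actions must be $\varepsilon$-differentially private, the costs may be nonsmooth and adaptively chosen, and the stochastic subgradients have only a bounded $p$-th moment. For every $p\ge1$ other than $2$, we show that the minimax regret is of order

$$\min\Big\{NT,\ N\sqrt{HT}+(NT)^{1/\bar p}\Big(\frac{d+\sqrt{dN}}{\varepsilon}\Big)^{1-1/\bar p}\Big\},\qquad \bar p=\min\{p,2\}.$$

Here $T$ is the horizon, $d$ the dimension, and $H$ the time a message needs to cross the network. The upper and lower bounds differ by a factor depending only on $p$. At $p=2$ they differ by $O(\sqrt{\log T})$. The algorithm releases larger subgradients less often and compensates for their delay with proximal terms on several time scales.

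## 1. Introduction

In online distributed optimization (ODO), a group of nodes repeatedly chooses actions against costs that are revealed locally. The messages they exchange can expose their data, which has led to differentially private ODO methods [1–4].

Hu and Zhang [1] treat time-varying unbalanced digraphs on which nodes do not know their out-degrees. Their main theorem states a regret bound $B_1+B_2(\varepsilon)\sqrt T$. The coefficient $B_2$ contains a term proportional to $d^2\omega^2/\varepsilon^2$, where $\omega\ge N$ measures the imbalance of the network. Their model allows unbounded subgradient noise, but their sensitivity estimate then holds only in expectation, which is not enough for privacy. Moreover, their first-moment hypothesis admits no sublinear worst-case regret (Remark 3).

For bounded subgradients, the strongest decentralized guarantee we know is due to Wang et al. [5]. For a fixed communication matrix with spectral gap $\rho$, they obtain $\varepsilon$-differential privacy (DP) over the whole horizon with regret $\tilde O(N(\rho^{-1/4}+\varepsilon^{-1}\rho^{1/4})\sqrt T)$, suppressing the dimension. For a single trusted learner with Lipschitz costs, the known bounds under approximate DP include $\tilde O(d^{1/4}\sqrt{T/\varepsilon})$ [6] and $\tilde O(\sqrt T+\sqrt d\,T^{1/3}\varepsilon^{-2/3})$ [7]. Under pure DP, $\tilde O(d^2\sqrt T+d^5/\varepsilon)$ is known [8]. The last two bounds require costs that are fixed in advance.

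Unbounded noise has been studied separately. Without privacy, Liu [9] obtains the optimal regret $T^{1/p}$ for $1<p\le2$, and Yang et al. [10] analyze a distributed clipped method. With privacy, the results of [11–14] concern estimation and optimization from identically distributed samples. They do not bound the regret for changing costs.

We determine the regret when privacy, unbounded noise, changing costs and a changing network are all present. The contributions are as follows.

- (i) We give an $\varepsilon$-DP algorithm with the regret displayed above, up to the stated factor at $p=2$. For every $p>2$, and in particular for bounded subgradients, the regret is $O\big(N\sqrt{HT}+\sqrt{NT(d+\sqrt{dN})/\varepsilon}\big)$, with no logarithmic factor. This improves the bounds of [1] and [5].
- (ii) We prove matching lower bounds for all interactive algorithms, simultaneously in $N,H,d,\varepsilon$ and $T$. For $p\le2$ they hold even for costs fixed in advance.
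- (iii) The algorithm uses one subgradient per node and round, and messages of $O(N+d)$ numbers, as in [1]. It needs no out-degrees, trusted party or shared randomness.

Several ingredients have precedents. Sorting private summands by magnitude appears in [15], and subsampling Kashin coefficients appears in [16]. Zhang and Jaillet [17] use mixtures of proximal terms at past iterates in a multi-timescale primal-dual method. Blocking is used for upper and lower bounds in decentralized learning in [18]. Our upper bound ties the release period of a subgradient to its size and arranges the proximal weights as a flow in time. The lower bounds use the product structure of protocols [19], the rare-event distributions of [11, 20], and martingale adversaries [21]. Centering a secret at its posterior mean is familiar from Kyle's trading model [22].

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 proves privacy and both regret bounds. Section 5 gives an example, and Section 6 concludes.

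*Notation.* We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_X$ for the Euclidean projection onto $X$. The law $\mathrm{Lap}(M)$ has density $e^{-|z|/M}/(2M)$ and variance $2M^2$. Relative entropy is denoted by $\mathrm{KL}$.

## 2. Problem Formulation and Preliminaries

### 2.1. Graph Theory

At the end of round $t$, each node broadcasts one message. It is received by the node's out-neighbors in a digraph $\mathcal G_t=([N],\mathcal E_t)$. Every node is its own out-neighbor, and the graphs do not depend on the data.

**Assumption 1.** There is a known integer $H\ge1$ such that, for all $t\ge1$ and $i,j\in[N]$, there are nodes $i=i_0,i_1,\dots,i_H=j$ with $(i_{m-1},i_m)\in\mathcal E_{t+m-1}$ for all $m\in[H]$. For $N=1$ we take $H=1$.

If every $B$ consecutive graphs have a strongly connected union, as in [1], a relayed message reaches a new node every $B$ rounds. Hence $H=(N-1)B$ is admissible for $N\ge2$. On a fixed graph one can take $H$ to be the diameter.

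### 2.2. Differential Privacy

The *record* of node $i$ in round $t$ is a measurable map from actions to $\mathbb R^d$. It returns the stochastic subgradient that the node observes. A dataset $\mathcal D$ is an array of $NT$ records. Two datasets are *adjacent* if they differ in one record, by an arbitrary amount.

Each node computes its actions and messages from its records so far, the messages it has received, and its own independent randomness. The *transcript* $\mathcal M(\mathcal D)$ lists all actions and messages in all $T$ rounds.

**Definition 1** (see [23]). An algorithm is $\varepsilon$-DP if
$$\mathbb P[\mathcal M(\mathcal D)\in\mathcal Y]\le e^\varepsilon\,\mathbb P[\mathcal M(\mathcal D')\in\mathcal Y]$$
for all adjacent $\mathcal D,\mathcal D'$ and all measurable $\mathcal Y$.

Throughout, $0<\varepsilon\le1$.

### 2.3. Problem Formulation

In round $t$, each node $i$ first submits $x_{i,t}\in X$. The environment then selects costs $f_{i,t}$ and the laws of the records. Node $i$ observes the value $g_{i,t}$ of its record at $x_{i,t}$.

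The environment may use everything that has happened so far, including the current actions. It is *oblivious* if its choices are fixed in advance. With $f_t=\sum_if_{i,t}$, the regret of node $j$ is

$$R_j(T)=\sum_{t=1}^Tf_t(x_{j,t})-\min_{x\in X}\sum_{t=1}^Tf_t(x).$$

Let $\mathcal F_t$ be the history just before the records of round $t$ are drawn.

**Assumption 2.** The set $X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$. Each $f_{i,t}$ is convex and $\widehat G$-Lipschitz on $X$.

**Assumption 3.** Given $\mathcal F_t$, the vectors $g_{1,t},\dots,g_{N,t}$ are independent. For a known $p\in[1,\infty)$,
$$\mathbb E[g_{i,t}\mid\mathcal F_t]\in\partial f_{i,t}(x_{i,t}),\qquad \mathbb E[\|g_{i,t}\|^p\mid\mathcal F_t]\le\widehat G^p.$$

For subgradients bounded by $G$ and additive noise of $L^p$ norm at most $\nu$, one can take $\widehat G=G+\nu$. We put

$$\kappa=\frac{\sqrt{d(d+N)}}{\varepsilon},\qquad \Phi=(NT)^{1/\bar p}\kappa^{1-1/\bar p},\qquad \ell=\min\Big\{\log_2(2T),\frac{2p}{|p-2|}\Big\},$$

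where $\bar p=\min\{p,2\}$ and the last fraction is $+\infty$ at $p=2$. Note that $\kappa\ge d$ and $\ell\ge1$.

## 3. Differentially Private Distributed Online Algorithm

We use the following form of Kashin's theorem.

**Lemma 1** (see [24] and [25, Theorem 2.2]). *There is an absolute constant $K\ge1$ with the following property. For every $d$, there are $u_1,\dots,u_{2d}\in\mathbb R^d$ of norm at most $1$ such that every $g\in\mathbb R^d$ can be written as*
$$g=\sum_{l=1}^{2d}\varphi_l(g)u_l,\qquad |\varphi_l(g)|\le\frac{K\|g\|}{\sqrt{2d}}.$$

We take the admissible coefficient vector of least Euclidean norm, so that $\varphi$ is measurable.

*Epochs and levels.* Let $b=\max\{H,\lceil\kappa/N\rceil\}$ and fix $x_0\in X$. If $b>T$, all nodes play $x_0$ and send nothing. Otherwise set

$$L=\lceil\log_2(T/b)\rceil,\qquad b_k=2^kb,\qquad \tau_k=\widehat G\Big(\frac{Nb_k}{\kappa}\Big)^{1/p}\quad(0\le k\le L).$$

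Put $T'=b_L$, so that $T\le T'<2T$. Costs and records after round $T$ are taken to be zero.

Epoch $n$ consists of rounds $(n-1)b+1,\dots,nb$. During it, all nodes play the same point $x_n$. With $\tau_{-1}=0$, the level-$k$ part of a subgradient is
$$g^k_{i,t}=g_{i,t}\,\mathbf 1\{\tau_{k-1}<\|g_{i,t}\|\le\tau_k\}.$$
Subgradients of norm above $\tau_L$ are discarded.

*Blocks.* For $1\le m\le2^{L-k}$, the level-$k$ block $\beta=(k,m)$ consists of epochs $(m-1)2^k+1,\dots,m2^k$. We write $s\in\beta$ for its epochs and $t\in\beta$ for its $b_k$ rounds. Define
$$a(k,m)=m2^k+\lceil2^{k-1}\rceil+1,\qquad c(k,m)=\begin{cases}a(k,m-3),&m\ge4,\\0,&m\le3.\end{cases}$$
The data of block $\beta$ are transmitted in epoch $a(\beta)-1$ and first affect $x_{a(\beta)}$.

*Reports.* Let $r=\lceil d/N\rceil$ and $M_k=2rK\tau_k/(\varepsilon\sqrt{2d})$. At the start of epoch $a(\beta)-1$, node $i$ draws $r$ independent pairs $(l,y)$. In each pair, $l$ is uniform on $[2d]$ and

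$$y=\sum_{t\in\beta}\varphi_l(g^k_{i,t})+\mathrm{Lap}(M_k).\tag{1}$$

During that epoch, each node broadcasts all current pairs known to it, labeled by origin. Since $b\ge H$, every node receives all $Nr$ pairs and can compute

$$h_\beta=\frac{2d}{r}\sum_{(l,y)}y\,u_l.\tag{2}$$

*Update.* Set $\sigma_0=Nb\widehat G$, and $\sigma_k=\kappa\tau_k$ for $k\ge1$. Define

$$\Lambda_k^2=\frac{\sigma_k^2T'}{b_k},\qquad \Lambda^2=\sum_{k=0}^L\Lambda_k^2,\qquad \lambda=\frac{5K\Lambda}{D},\qquad \lambda_k=\frac{\Lambda_k^2}{\Lambda D}.\tag{3}$$

On the indices $0,1,\dots,\max_\beta a(\beta)$, place the following weighted arcs:

- an arc $n-1\to n$ of weight $\lambda$, for each $n\ge1$;
- arcs $c(\beta)\to s$ and $s\to a(\beta)$, each of weight $2^{-k}\lambda_k$, for each level-$k$ block $\beta$ and each $s\in\beta$.

Let $w_{s,n}$ be the total weight from $s$ to $n$. The action in epoch $n$ is

$$x_n=\Pi_X\left(\frac{\sum_{s<n}w_{s,n}x_s-\sum_{\beta:\,a(\beta)=n}h_\beta}{\sum_{s<n}w_{s,n}}\right).\tag{4}$$

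Iterates beyond round $T$ are used only in the analysis.

**Algorithm 1: Private online distributed optimization on several time scales.** In epoch $n=1,2,\dots$, each node does the following.

1. Compute $x_n$ from (2) and (4).
2. Draw the reports (1) for the blocks with $a(\beta)=n+1$.
3. In each round of the epoch, play $x_n$, add $\varphi(g_{i,t})$ to the running sum of its level unless it is discarded, and broadcast all known reports of this epoch.

**Remark 1.** For $k\ge1$, the number $a(k,m)-1$ is an odd multiple of $2^{k-1}$. Thus at most two blocks are transmitted in any epoch, and a message contains at most $2Nr\le2(N+d)$ pairs. Update (4) needs only a constant number of stored vectors per level.

The weights form a flow, in the following sense.

**Lemma 2.** *Every arc goes from a smaller index to a larger one. At each $n\ge1$, the outgoing weight is at most the incoming weight. The weight leaving $0$ is at most $\lambda+3\sum_k\lambda_k$.*

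*Proof.* For $s\in\beta=(k,m)$ we have $c(\beta)\le(m-1)2^k<s<a(\beta)$. The arcs of weight $\lambda$ form a path starting at $0$. The two arcs attached to a pair $(\beta,s)$ balance at $s$. Block $(k,m)$ brings weight $\lambda_k$ into $a(k,m)$, and block $(k,m+3)$, if it exists, takes the same weight out. Only the first three blocks of each level draw weight from $0$. ∎

## 4. Main Results

### 4.1. Differential Privacy Analysis

**Theorem 1.** *Algorithm 1 is $\varepsilon$-DP. No moment or boundedness condition on the records is needed.*

*Proof.* The transcript is a function of the reports. Condition on the indices $l$, which are independent of the data. The joint density of the values $y$ is then a product of Laplace densities centered at the sums in (1). The actions entering each sum are determined by earlier reports.

Fix all the values $y$, and hence all actions. Changing one record replaces one vector $g_{i,t}$ by another.

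Deleting a vector of level $k$ moves $r$ centers, each by at most $K\tau_k/\sqrt{2d}$. This changes the logarithm of the density by at most
$$\frac{rK\tau_k}{\sqrt{2d}\,M_k}=\frac\varepsilon2.$$
Inserting the new vector, at whichever level it belongs to, costs at most another $\varepsilon/2$. Discarded vectors cost nothing. Integration proves the claim. ∎

Changing records one at a time gives the guarantee stated in [1, Corollary 1].

**Corollary 1.** *Algorithm 1 is $T\varepsilon$-DP with respect to replacing the entire stream of one node.*

### 4.2. Regret Analysis

Assume $b\le T$ until Theorem 2. The first lemma provides a negative term for the movement of the iterates at every time scale.

**Lemma 3.** *For every $u\in X$,*
$$\sum_\beta\langle h_\beta,x_{a(\beta)}-u\rangle\le\frac{D^2}{2}\Big(\lambda+3\sum_k\lambda_k\Big)-Q-\sum_\beta Q_\beta,$$
*where, with $k$ the level of $\beta$,*
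$$Q=\frac\lambda2\sum_n\|x_n-x_{n-1}\|^2,\qquad Q_\beta=\frac{\lambda_k}{2^{k+1}}\sum_{s\in\beta}\big(\|x_s-x_{a(\beta)}\|^2+\|x_s-x_{c(\beta)}\|^2\big).$$

*Proof.* The optimality condition for the projection (4) gives
$$\begin{aligned}\sum_{\beta:\,a(\beta)=n}\langle h_\beta,x_n-u\rangle&\le\sum_{s<n}w_{s,n}\langle x_n-x_s,u-x_n\rangle\\&=\frac12\sum_{s<n}w_{s,n}\big(\|u-x_s\|^2-\|u-x_n\|^2-\|x_n-x_s\|^2\big).\end{aligned}$$
Sum over $n$. By Lemma 2, the coefficient of $\|u-x_n\|^2$ is nonpositive for $n\ge1$. The coefficient of $\|u-x_0\|^2\le D^2$ is at most $(\lambda+3\sum_k\lambda_k)/2$. The remaining terms add up to $-Q-\sum_\beta Q_\beta$. ∎

For an epoch $s$ and a level-$k$ block $\beta$, define the mean contribution, the sampling error and the reporting error by

$$\mu_{k,s}=\sum_i\sum_{t\text{ in epoch }s}\mathbb E[g^k_{i,t}\mid\mathcal F_t],$$

$$\zeta_\beta=\sum_i\sum_{t\in\beta}g^k_{i,t}-\sum_{s\in\beta}\mu_{k,s},\qquad \xi_\beta=h_\beta-\sum_i\sum_{t\in\beta}g^k_{i,t}.$$

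By Lemma 1, $\xi_\beta$ has mean zero given everything that precedes the drawing of its reports. In particular, the $\xi_\beta$ are orthogonal in $L^2$.

**Lemma 4.** *There are numbers $\rho_k\in[0,2]$ with $\sum_k\rho_k\le3$ such that, for each level $k$,*

$$2^k\sum_s\mathbb E\|\mu_{k,s}\|^2\le2\rho_k\Lambda_k^2,\qquad \sum_{\beta\text{ of level }k}\mathbb E\|\zeta_\beta\|^2\le\rho_k\Lambda_k^2.\tag{5}$$

*Moreover, summing over all blocks,*

$$\mathbb E\Big\|\sum_\beta\zeta_\beta\Big\|^2\le2\Lambda^2,\qquad \sum_\beta\mathbb E\|\xi_\beta\|^2\le40K^2\Lambda^2.\tag{6}$$

*Proof.* Put $v^k_{i,t}=\mathbb E[\|g^k_{i,t}\|\mid\mathcal F_t]$. Then $v^0_{i,t}\le\widehat G=\sigma_0/(Nb_0)$. For $k\ge1$,
$$\|g^k_{i,t}\|\le\tau_{k-1}^{1-p}\|g^k_{i,t}\|^p\le\frac{2\sigma_k}{Nb_k}\cdot\frac{\|g^k_{i,t}\|^p}{\widehat G^p}.$$
The levels are disjoint. By Assumption 3, the numbers $Nb_kv^k_{i,t}/\sigma_k$ are therefore each at most $2$, and their sum over $k$ is at most $3$. Let $\rho_k$ be the average of their expectations over $(i,t)\in[N]\times[T']$.

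We have $\|g^k_{i,t}\|^2\le\tau_k\|g^k_{i,t}\|$ and $\kappa\tau_k\le\sigma_k$. For $k=0$ the latter follows from $Nb\ge\kappa$. Hence

$$\sum_{i,t}\mathbb E(v^k_{i,t})^2\le\frac{2\rho_k\Lambda_k^2}{Nb_k},\qquad \sum_{i,t}\mathbb E\|g^k_{i,t}\|^2\le\frac{\rho_k\Lambda_k^2}{\kappa}.\tag{7}$$

The vector $\mu_{k,s}$ has $Nb$ summands. The Cauchy–Schwarz inequality and (7) give the first bound in (5).

The vectors $g^k_{i,t}-\mathbb E[g^k_{i,t}\mid\mathcal F_t]$ are orthogonal for distinct $(i,t)$. With (7), this gives the second bound in (5). The same argument applied to $\sum_kg^k_{i,t}$, whose squared norm is $\sum_k\|g^k_{i,t}\|^2$, gives the first bound in (6).

For the last bound, let $U_{i,\beta}=\sum_{t\in\beta}\|g^k_{i,t}\|$. Given the past, the $Nr$ summands of (2) are independent. Bounding their variances by second moments yields
$$\mathbb E\|\xi_\beta\|^2\le\sum_i\frac{4d^2}{r}\Big(\frac{K^2\,\mathbb EU_{i,\beta}^2}{2d}+2M_k^2\Big)\le\frac{2K^2d}{r}\sum_i\mathbb EU_{i,\beta}^2+16K^2\kappa^2\tau_k^2,$$
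where we used $Ndr\le d(d+N)$.

Splitting $U_{i,\beta}$ into $\sum_tv^k_{i,t}$ and a sum of martingale differences gives
$$\mathbb EU_{i,\beta}^2\le2b_k\sum_{t\in\beta}\mathbb E(v^k_{i,t})^2+2\sum_{t\in\beta}\mathbb E\|g^k_{i,t}\|^2.$$
Now sum over the $T'/b_k$ blocks of level $k$. By (7) and $d/r\le\min\{N,\kappa\}$,
$$\sum_{\beta\text{ of level }k}\mathbb E\|\xi_\beta\|^2\le12K^2\rho_k\Lambda_k^2+16K^2\Lambda_k^2\le40K^2\Lambda_k^2.$$
Summing over $k$ finishes the proof. ∎

We can now prove the upper bound.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 satisfies, for every node $j$,*

$$\mathbb E[R_j(T)]\le70K\,\widehat GD\,\min\big\{NT,\ N\sqrt{HT}+\sqrt\ell\,\Phi\big\}.\tag{8}$$

*Proof.* Assumption 2 gives $R_j(T)\le NT\widehat GD$. If $b>T$, then $H>T$ or $\kappa>NT$, and (8) follows. Suppose therefore that $b\le T$. Let $x^*$ be a best action in hindsight, which may be random.

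The discarded part of $g_{i,t}$ has conditional mean of norm at most $\widehat G^p\tau_L^{1-p}=\kappa\tau_L/(NT')$. Also $\kappa\tau_L\le\sigma_L\le\Lambda$. Since all nodes play the same point, convexity gives

$$R_j(T)\le D\Lambda+\sum_\beta\sum_{s\in\beta}\langle\mu_{k,s},x_s-x^*\rangle,\tag{9}$$

where $k$ is the level of $\beta$.

Write $a=a(\beta)$ and $c=c(\beta)$. As $\sum_{s\in\beta}\mu_{k,s}=h_\beta-\xi_\beta-\zeta_\beta$, the inner sum in (9) equals

$$\begin{aligned}&\langle h_\beta,x_a-x^*\rangle+\langle\xi_\beta+\zeta_\beta,x^*-x_0\rangle-\langle\xi_\beta,x_a-x_0\rangle\\&\qquad+\Big[\sum_{s\in\beta}\langle\mu_{k,s},x_s-x_a\rangle-\langle\zeta_\beta,x_a-x_0\rangle\Big].\end{aligned}$$

We bound the expected sum over $\beta$ of each of these four terms.

*First term.* Lemma 3 and (3) give the bound
$$\tfrac12(5K+3)D\Lambda-\mathbb EQ-\sum_\beta\mathbb EQ_\beta.$$

*Second term.* By (6) and orthogonality, its contribution is at most
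$$D\,\mathbb E\Big\|\sum_\beta\xi_\beta\Big\|+D\,\mathbb E\Big\|\sum_\beta\zeta_\beta\Big\|\le(\sqrt{40}K+\sqrt2)D\Lambda\le8KD\Lambda.$$

*Third term.* The point $x_{a-1}$ is fixed before the reports of $\beta$ are drawn. We may therefore replace $x_0$ by $x_{a-1}$ without changing the expectation. Group the blocks by $a$ and apply Young's inequality. The contribution is at most
$$\frac1{2\lambda}\sum_\beta\mathbb E\|\xi_\beta\|^2+\mathbb EQ\le4KD\Lambda+\mathbb EQ.$$

*Fourth term.* The point $x_c$ is fixed before block $\beta$ starts, so we may replace $x_0$ by $x_c$ in expectation. The bracket becomes
$$\sum_{s\in\beta}\Big(\langle\mu_{k,s}+2^{-k}\zeta_\beta,x_s-x_a\rangle-\langle2^{-k}\zeta_\beta,x_s-x_c\rangle\Big).$$
Young's inequality with weight $2^{-k}\lambda_k$ bounds this by
$$\frac{2^k}{\lambda_k}\sum_{s\in\beta}\|\mu_{k,s}\|^2+\frac{3}{2\lambda_k}\|\zeta_\beta\|^2+Q_\beta.$$
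By (5) and (3), the expected total is at most
$$\frac72\sum_k\frac{\rho_k\Lambda_k^2}{\lambda_k}+\sum_\beta\mathbb EQ_\beta\le\frac{21}2D\Lambda+\sum_\beta\mathbb EQ_\beta.$$

The movement terms cancel when these four bounds are inserted in (9). Thus

$$\mathbb E[R_j(T)]\le(13+14.5K)D\Lambda\le28KD\Lambda.\tag{10}$$

It remains to estimate $\Lambda$. We have $b\le H+\kappa/N$. Also $\kappa\le NT$, which implies $NT\kappa\le\Phi^2$. Therefore
$$\Lambda_0^2=\widehat G^2N^2bT'\le2\widehat G^2(N^2HT+\Phi^2).$$
For $k\ge1$,
$$\Lambda_k^2=\widehat G^2NT'\kappa\,(Nb_k/\kappa)^{2/p-1}.$$
Each of these terms is at most $4\widehat G^2\Phi^2$: use $b_k\le T'$ when $p\le2$, and $Nb_k\ge\kappa$ when $p>2$.

These $L$ terms form a geometric sequence with ratio $2^{\pm\gamma}$, where $\gamma=|2/p-1|\le1$. Since $1-2^{-\gamma}\ge\gamma/2$, their sum is at most $\min\{L,2/\gamma\}\le\ell$ times the largest. Hence
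$$\Lambda^2\le6\widehat G^2(N^2HT+\ell\Phi^2),$$
and (10) gives (8). ∎

**Remark 2.** For $p>2$, the dependence on $d$ and $\varepsilon$ in (8) is at most $\sqrt{d/\varepsilon}$, compared with $d^2/\varepsilon^2$ in [1]. No constant measuring imbalance appears.

To compare with [5], fix $d$ and a symmetric communication matrix with spectral gap $\rho$. Then $H=O(\rho^{-1/2}\log N)$, so the network terms agree up to logarithms. The bound of [5] is at least of order $N\sqrt{T/\varepsilon}$ for every $\rho$, whereas the privacy term in (8) is $O(N^{3/4}\sqrt{T/\varepsilon})$.

If $T$ is unknown, restart the algorithm on phases of lengths $1,2,4,\dots$. Each record belongs to one phase, so the proof of Theorem 1 is unchanged. Summing over phases changes (8) by an absolute factor.

### 4.3. Lower Bound Analysis

The next lemma limits what any private protocol can learn from a small number of nonzero records.

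**Lemma 5.** *Let $\theta$ be uniform on $\{\pm1\}^d$. Let $Y$ be the transcript of an $\varepsilon$-DP algorithm up to and including the actions of some round. Suppose that the records of the earlier rounds satisfy the following conditions.*

- *They are constant maps with values in a finite set containing $0$.*
- *They are drawn independently from laws determined by $\theta$ and the preceding transcript.*
- *These laws involve $\theta$ only in a set $I$ of rounds, and in those rounds each record is nonzero with probability at most $q$.*

*If $Nq|I|\le\kappa/32$, then $\mathbb E\|\mathbb E[\theta\mid Y]\|^2\le d/4$.*

*Proof.* Let $\mathcal D_i$ denote the records of node $i$. Given the preceding transcript, the law of the next output of node $i$ depends on the dataset only through that node's past records. This is the product structure of protocols [19].

Dominate each such conditional law by its average over the finitely many possible records. For a fixed dataset, $Y$ then has a density $\prod_iF_i(y\mid\mathcal D_i)$ with respect to one common measure.

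By privacy, for almost every $y$ these densities either all vanish or are all positive. We may restrict attention to the second case. There, changing one record of node $i$ changes $F_i$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$.

Given $\theta$, the law $P_\theta$ of $Y$ has density
$$\prod_i\sum_{\mathcal D_i}\pi_i(\mathcal D_i\mid\theta,y)F_i(y\mid\mathcal D_i),$$
where $\pi_i(\cdot\mid\theta,y)$ is the product of the laws of the records of node $i$ along $y$.

Let $Z_i(y)$ be the logarithm of the ratio of the $i$-th factor to the same factor with the records in $I$ set to zero. Under $\pi_i$, the number $J$ of nonzero records in $I$ is independent of the other records. Thus
$$e^{-\varepsilon q|I|}\le\mathbb E_{\pi_i}e^{-\varepsilon J}\le e^{Z_i(y)}\le\mathbb E_{\pi_i}e^{\varepsilon J}\le e^{(e^\varepsilon-1)q|I|}.$$
In particular, $|Z_i|\le\alpha:=2\varepsilon q|I|$.

The measure $e^{-Z_i}P_\theta$ is the law of the transcript when only node $i$ has its records in $I$ set to zero. Hence $\mathbb E_{P_\theta}e^{-Z_i}=1$. Since $z+e^{-z}-1\le z^2$ for $|z|\le1$, we get $\mathbb E_{P_\theta}Z_i\le\min\{\alpha,\alpha^2\}$.

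Let $P_0$ be the law of $Y$ when all records in $I$ are zero. It does not depend on $\theta$, and
$$\mathrm{KL}(P_\theta\|P_0)=\sum_i\mathbb E_{P_\theta}Z_i\le N\min\{\alpha,\alpha^2\}\le d/8.$$
For the last step, note that $\alpha\le\sqrt{d(d+N)}/(16N)$. Use $\alpha$ when $d\ge N$ and $\alpha^2$ otherwise.

Finally, put $\hat\theta(Y)=\mathbb E[\theta\mid Y]$ and $W=\langle\theta,\hat\theta(Y)\rangle-\|\hat\theta(Y)\|^2/2$. If $Y$ is instead drawn from $P_0$ independently of $\theta$, then $\mathbb Ee^W\le1$, because $\cosh z\le e^{z^2/2}$. The variational inequality for relative entropy gives, under the true law,
$$\tfrac12\mathbb E\|\hat\theta(Y)\|^2=\mathbb EW\le\mathbb E_\theta\mathrm{KL}(P_\theta\|P_0)\le d/8.$$
This proves the lemma. ∎

**Theorem 3.** *Let $X$ be the ball of diameter $D$ centered at $0$, and let $p\ge1$. For every $\varepsilon$-DP algorithm and every node $j$, there are environments satisfying Assumptions 2 and 3 with the following properties.*

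*(a) On any graph sequence, an oblivious environment forces*
$$\mathbb E[R_j(T)]\ge\frac{\widehat GD}{128}\min\{NT,(NT)^{1/p}\kappa^{1-1/p}\}.$$

*(b) On any graph sequence, an adaptive environment with $\|g_{i,t}\|\le\widehat G$ forces*
$$\mathbb E[R_j(T)]\ge\frac{\widehat GD}{700}\min\{NT,\sqrt{NT\kappa}\}.$$

*(c) If $N\ge2$, then on some graph sequence satisfying Assumption 1, an oblivious environment without noise forces*
$$\mathbb E[R_j(T)]\ge\frac{\widehat GD}{10}\min\{NT,N\sqrt{HT}\}.$$

*Proof.* Each construction uses random signs. Some fixed choice of the signs then attains at least the average regret.

(a) Set $q=\min\{1,\kappa/(32NT)\}$ and $\tau=\widehat Gq^{-1/p}$. Draw $\theta$ uniformly from $\{\pm1\}^d$. Independently, each record equals $-\tau\theta/\sqrt d$ with probability $q$ and is zero otherwise. Let
$$f_{i,t}(x)=-q\tau\langle\theta,x\rangle/\sqrt d.$$
Assumptions 2 and 3 hold. If $\bar x$ is the average action of node $j$, then

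$$R_j(T)=NTq\tau\Big(\frac D2-\frac{\langle\theta,\bar x\rangle}{\sqrt d}\Big).\tag{11}$$

Let $Y$ be the transcript through the actions of round $T$. Lemma 5 gives
$$\mathbb E\langle\theta,\bar x\rangle\le\frac D2\,\mathbb E\|\mathbb E[\theta\mid Y]\|\le\frac{D\sqrt d}{4}.$$
Hence $\mathbb E[R_j(T)]\ge NT\widehat GDq^{1-1/p}/4$, which proves (a).

(b) Let $h=\min\{T,\lfloor\kappa/(32N)\rfloor+1\}$. Form $n=\lfloor T/h\rfloor$ consecutive windows of $h$ rounds, and give the remaining rounds zero costs. Draw independent uniform $\theta_1,\dots,\theta_n\in\{\pm1\}^d$.

Let $Y_t$ be the transcript through the actions of round $t$. For $t$ in window $m$, define recursively
$$\hat\theta_t=\mathbb E[\theta_m\mid Y_t,\theta_1,\dots,\theta_{m-1}],\qquad f_{i,t}(x)=\frac{\widehat G}{2\sqrt d}\langle\theta_m-\hat\theta_t,x\rangle.$$
Each record is $\widehat G/\sqrt d$ times an independently drawn sign vector with mean $(\theta_m-\hat\theta_t)/2\in[-1,1]^d$. The assumptions hold. Since $x_{j,t}$ is part of $Y_t$, we have $\mathbb Ef_t(x_{j,t})=0$.

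Put
$$\Delta_m=\frac1{2h\sqrt d}\sum_{t\text{ in window }m}(\theta_m-\hat\theta_t),\qquad S_m=\Delta_1+\dots+\Delta_m.$$
Then $\mathbb E[R_j(T)]=\tfrac12\widehat GDNh\,\mathbb E\|S_n\|$. The $\Delta_m$ are martingale differences of norm at most $1$.

Apply Lemma 5 conditionally on $\theta_1,\dots,\theta_{m-1}$, with $q=1$ and with $I$ the rounds of window $m$ before $t$. This is allowed because $|I|\le h-1\le\kappa/(32N)$. We obtain
$$\mathbb E\langle\theta_m-\hat\theta_t,\theta_m\rangle=d-\mathbb E\|\hat\theta_t\|^2\ge3d/4.$$
Therefore $\mathbb E\|\Delta_m\|\ge3/8$ and $\mathbb E\|S_n\|^2\ge9n/64$.

Expanding the fourth power and using the martingale property gives
$$\mathbb E\|S_m\|^4\le\mathbb E\|S_{m-1}\|^4+10\,\mathbb E\|S_{m-1}\|^2+2.$$
As $\mathbb E\|S_{m-1}\|^2\le m-1$, it follows that $\mathbb E\|S_n\|^4\le5n^2$. By Hölder's inequality,
$$\mathbb E\|S_n\|\ge\frac{(\mathbb E\|S_n\|^2)^{3/2}}{(\mathbb E\|S_n\|^4)^{1/2}}\ge\frac{\sqrt n}{43}.$$
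Now $h\sqrt n\ge\sqrt{hT/2}$ and $h\ge\min\{T,\kappa/(32N)\}$ give (b).

(c) This is the standard blocking argument; compare [18]. Let $\mathcal G_t$ be complete when $H$ divides $t$, and let it contain only self-loops otherwise. Split time into windows of lengths $h_m=H$, the last possibly shorter.

Give node $j$ zero costs. In window $m$, give every other node the cost $\widehat G\chi_m\langle e,x\rangle$, where $e$ is a fixed unit vector and the $\chi_m$ are independent uniform signs. The actions of node $j$ in window $m$ are independent of $\chi_m$. The same Hölder inequality yields
$$\mathbb E[R_j(T)]=\frac{(N-1)\widehat GD}{2}\,\mathbb E\Big|\sum_m\chi_mh_m\Big|\ge\frac{N\widehat GD}{4}\Big(\frac13\sum_mh_m^2\Big)^{1/2}.$$
Since $\sum_mh_m^2\ge T\min\{H,T\}/2$, part (c) follows. ∎

**Corollary 2.** *Let $X$ be a ball of diameter $D$. Let $V$ be the infimum over $\varepsilon$-DP algorithms of the worst expected regret under Assumptions 1–3, and put*
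$$\Psi=\widehat GD\min\{NT,\ N\sqrt{HT}+\Phi\}.$$
*Then*
$$\frac{\Psi}{1400}\le V\le70K\sqrt\ell\;\Psi.$$
*In particular, $V=\Theta(\Psi)$ for every $p\ne2$, with constants depending only on $p$. For $p\le2$, the displayed bounds also hold when only oblivious environments are allowed.*

*Proof.* The upper bound is Theorem 2. For the lower bound, combine part (c) of Theorem 3 with part (a) if $p\le2$, and with part (b) if $p>2$. When $N=1$, part (c) is unnecessary, because $\min\{T,\Phi\}\ge\sqrt T$. ∎

**Remark 3.** At $p=1$ the regret is linear even without privacy. Use construction (a) with $q=1/(2NT)$. With probability at least $1/2$ all records vanish, and on that event the actions are independent of $\theta$. Since (11) is always nonnegative, the expected regret is at least $NT\widehat GD/4$. Thus [1, Theorem 2] needs more than its stated first-moment hypothesis. Its proof uses a second moment in equation (34) of that paper.

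**Remark 4.** Pooling records over time is necessary. Suppose that each record passes once through its own $\varepsilon$-DP randomizer, for example clipping followed by Laplace noise, and that actions are computed from the outputs. The density in Lemma 5 then has $NT$ factors, each holding one record. The proof of (a) applies with $\kappa$ replaced by $\sqrt{d(d+NT)}/\varepsilon$. For fixed $N,d,\varepsilon$, the regret is therefore $\Omega(T^{(p+1)/(2p)})$, in line with the local-privacy rates of [20].

## 5. An Example

Consider network localization, the test problem of [1], with unbounded measurement noise. Node $i$ observes $z_{i,t}=C_iw_t+e_{i,t}$, where $w_t\in X$ is a moving target and $\|C_i\|\le1$. The errors are independent and centered, with $\mathbb E\|e_{i,t}\|^p\le\nu^p$.

Take $f_{i,t}(x)=\frac12\|C_i(x-w_t)\|^2$ and the record $x\mapsto C_i^\top(C_ix-z_{i,t})$. Assumptions 2 and 3 hold with $\widehat G=D+\nu$, so Theorems 1 and 2 apply.

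The table lists the growth in $T$ when the other parameters are fixed. Its entries are the worst-case bounds proved above over all admissible environments. No simulations were run.

| Moment | Algorithm 1 | Any $\varepsilon$-DP algorithm | Separate randomization of records |
|---|---|---|---|
| $p=3/2$ | $O(T^{2/3})$ | $\Omega(T^{2/3})$ | $\Omega(T^{5/6})$ |
| $p=2$ | $O(\sqrt{T\log T})$ | $\Omega(\sqrt T)$ | $\Omega(T^{3/4})$ |
| $p=3$ | $O(\sqrt T)$ | $\Omega(\sqrt T)$ | $\Omega(T^{2/3})$ |

## 6. Conclusion

We have determined the minimax regret of differentially private ODO over time-varying unbalanced digraphs, up to constants, for every moment order $p\ne2$. The network contributes $N\sqrt{HT}$, while privacy and noise together contribute $\Phi$.

Two gaps remain. At $p=2$, our bounds differ by a factor $O(\sqrt{\log T})$. For $p>2$, the matching lower bound uses an adaptive environment, and we do not claim optimality against oblivious ones. The algorithm also needs to know $p$, $\widehat G$ and an admissible $H$.
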